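# Embedded Markov Chain Approximations of State-Dependent Workload Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper approximates the workload of a single-server queue whose speed, arrival rate and job size distribution depend measurably on the current workload. The speed, the arrival rate and the mean job size must be bounded, and the server must be able to clear any workload in finite time. No continuity, monotonicity or stability is needed. On a countable grid with parameter $\Delta$, we construct a Markov chain which is an exact sample of the queue at random times. Its transient distributions have an explicit Wasserstein error bound of order $\Delta(1+\sqrt t)$. Its stationary distributions have an error of order at most $\Delta$, also in total variation. For horizons up to $\Delta^{-2}$, no Markov chain with time step $\Delta$ and a bounded number of states per cell improves the growth $\sqrt t$ on this class of queues. Averaging over the cells, in contrast, can cause an error of order $\Delta t^2$ for $t\le\Delta^{-1}$.

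## 1 Introduction

A discretization of a Markov process usually displaces the state a little in every step. An error bound must then control how the dynamics amplify these displacements. Michel and Siegle [13] do this for the M/G/1 workload process, where two queues fed by the same jobs never move apart. They obtain a Wasserstein bound of order $\Delta(1+t)$, plus a truncation term. They name the butterfly effect as the reason for restricting themselves to Lévy input, and they leave open even the queue with two server speeds.

Such queues are common. An operator may add capacity when the backlog passes a threshold, or turn away jobs which would wait too long. Two almost equal workloads can then be treated differently, and their distance can grow.

We start from one feature of the chain in [13]: it is exact as long as no job arrives. *Can a chain on the same grid remain exact when jobs do arrive?* We show that it can, if its steps may last a random time. The whole error is then in the clock, and the dynamics have no displacement to amplify.

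### 1.1 Literature review

The closest work is [13], from which we take the grid, the piecewise constant densities and the choice of distance. Michel [12] gives Wasserstein bounds for aggregated continuous-time Markov chains. They grow exponentially in time when the coarse Ricci curvature is negative. Boxma et al. [5] characterize the transient workload of a queue with one threshold by a double Laplace transform, which then has to be inverted numerically.

Our queues are piecewise deterministic Markov processes [8]. Numerical methods for these include quantization [6], time discretization [4] and finite volume schemes [7]. The bounds of [6] and the Wasserstein bounds of [4] rely on Lipschitz conditions, which threshold policies violate.

Embedding a chain at stopping times is an established technique for one-dimensional diffusions with irregular coefficients. In particular, Ankirchner, Kruse and Urusov [1] use steps with a constant expected duration and obtain the rate $1/4$ in the time step. We borrow this principle. For queues, almost all steps can be given a deterministic duration, which leads to the rate $1$. We equalize the expected durations with Schweitzer's transformation for Markov renewal programs [14], and we treat stationary distributions with the cycle formula for semi-regenerative processes [2].

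Our lower bound is motivated by the restrictions on the eigenvalues of small stochastic matrices found by Dmitriev and Dynkin [9] and Karpelevich [11]. Its proof does not use their theorems.

### 1.2 Our contribution

For the queues of Section 2.1 and $\lambda\Delta\le\frac12$, we construct a chain whose Wasserstein error at time $t$ is at most
$$(\bar r+\lambda\beta)\,\Delta\,\bigl(3+\sqrt{2\lambda t}\bigr).$$
Here $\bar r$, $\lambda$ and $\beta$ bound the speed, the arrival rate and the mean jump length (Theorem 1). Passing to a finite matrix adds an explicit term (Proposition 1). The result covers two server speeds and two-sided compound Poisson input. For the ordinary M/G/1 queue, it replaces the linear growth in [13] by a square root. It does not cover a Brownian part.

The chain has a stationary distribution exactly when the queue has one, and the stationary error bound involves no mixing constant (Theorem 2).

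We then give one queue on which every chain with time step $\Delta$ and a bounded number of states per cell has a worst-case error of order at least $\min\{1,\Delta\sqrt T\}$ over long horizons $T$ (Theorem 3). Finally, we determine the worst-case error growth of cell averaging, which is quadratic (Proposition 2).

## 2 Preliminaries

### 2.1 State-dependent queues

The server works at speed $r(x)\in(0,\bar r]$ when the workload is $x>0$. We assume that $r$ is Borel and that the time needed to clear the workload $x$,
$$\theta(x):=\int_0^x\frac{\mathrm dy}{r(y)},$$
is finite. Then $\theta$ is an increasing homeomorphism of $[0,\infty)$. Between arrivals, the workload $Q_t$ follows the flow $\varphi_s(x):=\theta^{-1}\bigl((\theta(x)-s)^+\bigr)$.

Arrivals form a Poisson process with rate $\lambda>0$. An arrival which finds the workload $x$ replaces it by a sample from $K(x,\cdot)$. Here $K$ is any Borel Markov kernel on $[0,\infty)$ with
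$$\int|y-x|\,K(x,\mathrm dy)\le\beta\qquad(x\ge0).$$
Downward jumps are allowed. Rejected jobs, and arrival rates $\lambda(x)\le\lambda$, are modelled by an atom of $K(x,\cdot)$ at $x$. The M/G/1 queue with job size $B$ has $r=1$, $K(x,\cdot)=\mathrm{Law}(x+B)$ and $\beta=\mathbb E[B]$.

We write $\mu_t$ for the law of $Q_t$ and set
$$v:=\bar r+\lambda\beta.$$
Stopping times refer to the filtration generated by the queue and its arrival times, enlarged at time $0$ by a sequence of independent uniform random variables. The strong Markov property holds for this filtration.

**Lemma 1.** *Let $V_u$ be $\bar ru$ plus the sum of the jump lengths up to time $u$. For integrable stopping times $S\le S'$,*
$$\mathbb E|Q_{S'}-Q_S|\le\mathbb E[V_{S'}-V_S]\le v\,\mathbb E[S'-S].$$

*Proof.* The first inequality holds pathwise. By the compensation formula, the expected sum of the jump lengths in $(S,S']$ is
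$$\lambda\,\mathbb E\int_S^{S'}\!\!\int|y-Q_s|\,K(Q_s,\mathrm dy)\,\mathrm ds\le\lambda\beta\,\mathbb E[S'-S].\qquad\square$$

### 2.2 The Wasserstein distance

The distance $\mathrm{WD}(\mu,\nu)$ is the infimum of $\mathbb E|X-Y|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. It satisfies the triangle inequality and is jointly convex. It also bounds $|\int f\,\mathrm d\mu-\int f\,\mathrm d\nu|$ for every bounded $1$-Lipschitz function $f$.

## 3 Embedding with Formal Error Bounds

Fix $\Delta>0$ with $\lambda\Delta\le\frac12$. The grid points are $g_i:=\theta^{-1}(i\Delta)$ for $i\ge0$. The cells are $C_0:=\{0\}$ and $C_i:=(g_{i-1},g_i]$ for $i\ge1$.

Let $U_i$ be the law of $\varphi_s(g_i)$ when $s$ is uniform on $[0,\Delta]$. It is carried by $C_i$, and $\mathrm{WD}(U_i,\delta_{g_i})\le\bar r\Delta/2$. We will define a chain $\widetilde Q_k$ with distributions $p_k^{\mathsf T}=p_0^{\mathsf T}P^k$, and use the approximations
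$$\widetilde\mu_k:=\sum_{i\ge0}p_k(i)\,U_i.\tag{1}$$
For $r=1$, these are the cells and the piecewise constant densities of [13]. Our time step $h$ is slightly shorter than $\Delta$:
$$q:=1-e^{-\lambda\Delta},\qquad h:=\frac q\lambda.$$
Since $h=\int_0^\Delta e^{-\lambda s}\,\mathrm ds$, Jensen's inequality gives $\Delta e^{-\lambda\Delta/2}\le h\le\Delta$.

### 3.1 Transition matrix of the embedded model

After a jump, we do not round the workload. We wait until the server has brought it to a grid point.

Let $\rho(x)$ be the number in $(0,\Delta]$ with $\theta(x)-\rho(x)\in\Delta\mathbb Z$. Then $\varphi_{\rho(x)}(x)$ is a grid point, and $\rho(g_i)=\Delta$ for all $i\ge 0$.

A *leg* started in $x$ lasts for the time $\rho(x)$, unless an arrival interrupts it. In that case, a new leg starts from the workload after the arrival. A *move* is a sequence of legs up to and including the first uninterrupted one. Each leg is interrupted with conditional probability at most $q$, so a move ends almost surely, and it ends in a grid point.

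Let $D$ be the duration of a move started at time $0$, and put
$$R(i,j):=\mathbb P[Q_D=g_j\mid Q_0=g_i],\qquad m_i:=\mathbb E[D\mid Q_0=g_i].$$
The first leg from $g_i$ has expected length $h$, so $m_i\ge h$. We can therefore define the stochastic matrix
$$P(i,j):=\Bigl(1-\frac h{m_i}\Bigr)\mathbf 1_{\{i=j\}}+\frac h{m_i}R(i,j).\tag{2}$$
Let $\sigma_0:=0$ if $Q_0$ is a grid point. Otherwise, let $\sigma_0$ be the end of the move started at time $0$. We set $p_0(j):=\mathbb P[Q_{\sigma_0}=g_j]$.

**Calculating $P(i,j)$.** Interrupted and uninterrupted legs are described by the kernels
$$H(x,\mathrm dy):=\int_0^{\rho(x)}\lambda e^{-\lambda s}K(\varphi_s(x),\mathrm dy)\,\mathrm ds,\qquad W(x,j):=e^{-\lambda\rho(x)}\mathbf 1_{\{\varphi_{\rho(x)}(x)=g_j\}}.$$
We have $H\mathbf 1(x)=1-e^{-\lambda\rho(x)}\le q$, and a leg from $x$ has expected length $H\mathbf 1(x)/\lambda$. Hence
$$R(i,j)=\sum_{l\ge0}H^lW(g_i,j),\qquad m_i=\frac1\lambda\sum_{l\ge1}H^l\mathbf 1(g_i).\tag{3}$$
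The $l$-th term of either sum is at most $(\lambda\Delta)^l$.

### 3.2 Error bounds

**Theorem 1.** *Consider a queue as in Section 2.1 with any initial law, and let $\lambda\Delta\le\frac12$. There are stopping times $\sigma_0\le\sigma_1\le\cdots$ and a Markov chain $\widetilde Q_k$ with initial law $p_0$ and matrix $P$ such that*
$$Q_{\sigma_k}=g_{\widetilde Q_k},\qquad\mathbb E\bigl[(\sigma_k-\sigma_0-kh)^2\bigr]\le2\lambda\Delta^2\,kh.\tag{4}$$
*For every $t\ge0$ and $k=\lfloor t/h\rfloor$,*
$$\mathrm{WD}(\mu_t,\widetilde\mu_k)\le v\Delta\bigl(3+\sqrt{2\lambda t}\bigr).\tag{5}$$
*If $Q_0$ lies on the grid and $t=kh$, then*
$$\mathrm{WD}(\mu_t,\widetilde\mu_k)\le\tfrac12\bar r\Delta+v\Delta\sqrt{2\lambda t}.\tag{6}$$

The proof has three parts:

- We show that the duration of a move is nearly deterministic.
- We write the error of the clock as a martingale.
- We convert the error in time into an error in space with Lemma 1.

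**Duration of a move.** Every leg has conditional expected length at most $h$. From any starting point, we thus have
$$\mathbb E[D]\le\frac h{1-q}=\frac{e^{\lambda\Delta}-1}\lambda=:\bar m\le1.3\,\Delta.$$
Consider an instant of a move at which the current leg is due to end after a further time $a\le\Delta$. The leg is interrupted with probability $1-e^{-\lambda a}$. The conditional expected remaining duration of the move is therefore at most
$$\frac{1-e^{-\lambda a}}\lambda+(1-e^{-\lambda a})\,\bar m=\frac{e^{\lambda\Delta}}\lambda(1-e^{-\lambda a})\le\bar m.\tag{7}$$

Now split the integral in $D^2=2\int_0^D(D-s)\,\mathrm ds$ into legs. Condition on the start of a leg with scheduled length $\rho$, and put $y=\lambda\rho$. By (7), the expected contribution of this leg is at most
$$\frac{2e^{\lambda\Delta}}\lambda\int_0^\rho e^{-\lambda s}\bigl(1-e^{-\lambda(\rho-s)}\bigr)\,\mathrm ds=\frac{2e^{\lambda\Delta}}\lambda\Bigl(1-\frac y{e^y-1}\Bigr)\cdot\frac{1-e^{-y}}\lambda.$$
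The last factor is the expected length of the leg. Moreover, $1-y/(e^y-1)\le y/2$, because $(y/2)\coth(y/2)\ge1$. Summing over the legs gives
$$\mathbb E[D^2]\le\Delta e^{\lambda\Delta}\,\mathbb E[D].\tag{8}$$

**Error caused by the clock.** Suppose that $Q_{\sigma_k}=g_i$, and set $\widetilde Q_k:=i$. Using a fresh uniform variable, we start a move with probability $h/m_i$ and let $\sigma_{k+1}$ be its end. Otherwise, we set $\sigma_{k+1}:=\sigma_k$. By the strong Markov property, $\widetilde Q_k$ is a Markov chain with matrix (2).

Condition on the queue up to $\sigma_k$ and on the uniform variables used in the first $k$ steps. The increment $\sigma_{k+1}-\sigma_k$ then has mean $(h/m_i)\,m_i=h$. By (8), its variance is
$$\frac h{m_i}\mathbb E[D^2\mid Q_0=g_i]-h^2\le h\Delta\bigl(e^{\lambda\Delta}-e^{-\lambda\Delta/2}\bigr)\le2\lambda\Delta^2h.$$
In the last step, we used $e^x-e^{-x/2}\le2x$ on $[0,\frac12]$. This holds at both endpoints, and the left side is convex there. Thus $\sigma_k-\sigma_0-kh$ is a martingale, and (4) follows.

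Let $k=\lfloor t/h\rfloor$. Since $\mathbb E[\sigma_0]\le1.3\Delta$ and $0\le t-kh\le\Delta$, we obtain
$$\mathbb E|\sigma_k-t|\le\Delta\bigl(2.3+\sqrt{2\lambda t}\bigr).\tag{9}$$
The constant $2.3$ can be dropped if $\sigma_0=0$ and $t=kh$.

**From time to space.** The values $Q_t$ and $g_{\widetilde Q_k}$ lie on the same path. Lemma 1, applied to $t\wedge\sigma_k$ and $t\vee\sigma_k$, gives
$$\mathbb E\bigl|Q_t-g_{\widetilde Q_k}\bigr|\le v\,\mathbb E|\sigma_k-t|.$$
Replacing each $\delta_{g_i}$ by $U_i$ costs at most $\bar r\Delta/2$. This proves (5) and (6). $\square$

The same embedding bounds the error in the probability of an overflow. Let $Q_0\le M=g_n$. Redirect all jumps which land above $M$ to an absorbing state $\partial$, and treat $\partial$ as a grid point with $\rho(\partial)=\Delta$. Then (2) defines a chain with $n+2$ states.

**Corollary 1.** *For this chain and $k=\lfloor t/h\rfloor$,*
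$$\Bigl|\mathbb P\Bigl[\sup_{s\le t}Q_s>M\Bigr]-p_k(\partial)\Bigr|\le\lambda\Delta\bigl(3+\sqrt{2\lambda t}\bigr).$$

*Proof.* The number $p_k(\partial)$ is the probability of an overflow by time $\sigma_k$. The two events can only differ if there is an arrival between $t$ and $\sigma_k$. The expected number of such arrivals is $\lambda\,\mathbb E|\sigma_k-t|$, and the proof of (9) is unchanged. $\square$

**Error caused by truncation.** In a computation, only a part of $P$ is available. Let $0\le\check P\le P$ entrywise, and put
$$\ell_i:=1-\sum_j\check P(i,j),\qquad e_i:=\sum_j(P-\check P)(i,j)\,|g_j-g_i|.$$
As in [13], we add the missing mass $\ell_i$ to the diagonal. Let $p'_k$ be the distributions of the resulting chain, started from $p_0$.

**Proposition 1.** *If $p'_k$ replaces $p_k$ in (1), then (5) and (6) hold with the additional term*
$$\sum_{l<k}\sum_ip'_l(i)\,\bigl(e_i+2vt\,\ell_i\bigr).\tag{10}$$

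*Proof.* Run the two chains together until the exact chain first uses a transition from $P-\check P$. The probability that they are still together and in state $i$ after $l$ steps is at most $p'_l(i)$. From there, they separate with probability $\ell_i$, and the separating step contributes $e_i$ to their expected distance. By Lemma 1, either chain travels an expected distance of at most $vh$ in each later step. There are fewer than $t/h$ such steps. $\square$

If the series (3) are cut after $n$ arrivals per move, then (10) is at most
$$2\lambda t\,(\lambda\Delta)^n\bigl((n+3)(\beta+\bar r\Delta)+4vt\bigr),\tag{11}$$
as shown in Appendix 1. If $p_0$ has finite support, we obtain a finite chain by also deleting the columns with $g_j>M$, for a large $M$. The deleted entries then enter $\ell_i$ and $e_i$.

### 3.3 Stationary distributions

Let $\nu_i$ be the normalized occupation measure of a move from $g_i$:
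$$\nu_i(A):=\frac1{m_i}\,\mathbb E\Bigl[\int_0^D\mathbf 1_A(Q_s)\,\mathrm ds\Bigm|Q_0=g_i\Bigr].$$
One step of the chain from $i$ then has the expected occupation measure $h\nu_i$.

**Theorem 2.** *Under the assumptions of Theorem 1, the stationary distributions of $Q$ are exactly the measures $\pi=\sum_i\widetilde\pi(i)\nu_i$, where $\widetilde\pi$ is a stationary distribution of $P$. With $\widehat\pi:=\sum_i\widetilde\pi(i)U_i$, we have*
$$\sup_A|\pi(A)-\widehat\pi(A)|\le\tfrac32\lambda\Delta,\qquad\mathrm{WD}(\pi,\widehat\pi)\le2v\Delta.$$

*Proof.* We first compare $\nu_i$ with $U_i$. The moves without an arrival give
$$\nu_i\ge\frac{\Delta e^{-\lambda\Delta}}{\bar m}U_i\ge(1-\lambda\Delta)\Bigl(1-\frac{\lambda\Delta}2\Bigr)U_i\ge\Bigl(1-\frac32\lambda\Delta\Bigr)U_i.\tag{12}$$
This yields the first bound.

Next, start the queue in $g_i$. The estimate (7) also applies immediately after an arrival. Together with Lemma 1, it gives
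$$\mathbb E\int_0^D|Q_s-g_i|\,\mathrm ds\le\mathbb E\int_{(0,D]}(D-u)\,\mathrm dV_u\le\bar m\,\mathbb E[V_D]\le\bar m\,v\,m_i.$$
Hence $\mathrm{WD}(\nu_i,U_i)\le\bar mv+\bar r\Delta/2\le2v\Delta$, which yields the second bound.

Let $\widetilde\pi$ be stationary for $P$, and start the queue in $g_i$ with probability $\widetilde\pi(i)$. For bounded measurable $f$, put $f_t(x):=\mathbb E[f(Q_t)\mid Q_0=x]$. By the Markov property,
$$h\,\pi(f_t)=\mathbb E\int_0^{\sigma_1}f(Q_{s+t})\,\mathrm ds=h\,\pi(f)+\mathbb E\int_{\sigma_1}^{\sigma_1+t}f(Q_s)\,\mathrm ds-\mathbb E\int_0^tf(Q_s)\,\mathrm ds.$$
The last two terms cancel, because $Q_{\sigma_1}$ and $Q_0$ have the same law. So $\pi$ is stationary.

Conversely, let $Q_0$ have a stationary law $\pi$, and put $\bar p_k:=k^{-1}\sum_{l<k}p_l$. By (9), for bounded measurable $f$,
$$\sum_i\bar p_k(i)\,\nu_i(f)=\frac1{kh}\,\mathbb E\int_{\sigma_0}^{\sigma_k}f(Q_s)\,\mathrm ds\longrightarrow\pi(f).$$
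By (12), $\nu_i\ge U_i/4$. It follows that $\limsup_k\sum_{i>n}\bar p_k(i)\le4\pi((g_n,\infty))$. A subsequence of $\bar p_k$ therefore converges in $\ell^1$ to a probability vector $\widetilde\pi$, and $\sum_i\widetilde\pi(i)\nu_i=\pi$. This vector is stationary, since $\|\bar p_k^{\mathsf T}P-\bar p_k^{\mathsf T}\|_1\le2/k$. $\square$

### 3.4 Other models

The proof of Theorem 1 works for a measurable flow on any Polish metric space, provided that:

- the flow has speed at most $\bar r$, and the mean jump length is at most $\beta$;
- there are a countable grid and a measurable $\rho$ with values in $(0,\Delta]$, such that $\varphi_{\rho(x)}(x)$ is always a grid point and $\rho=\Delta$ on the grid.

The upward flow $\varphi_s(x)=\theta^{-1}(\theta(x)+s)$ meets these conditions. This covers the spectrally negative model of [13], with a state-dependent premium rate and with or without an absorbing ruin state. One may also take finitely many copies of the half-line, each with its own speed and direction, and add $1$ to the distance between points in different copies. This covers Markov-modulated queues and fluid queues.

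## 4 Lower Bounds

### 4.1 Arbitrary Markov chains

We now show that the factor $\sqrt t$ is not due to our construction. Let $0<\Delta\le1$ and $\kappa\ge1$. A *$(\Delta,\kappa)$-model* consists of a time-homogeneous Markov chain $Z_k$ on a countable set, with any initial law, and a probability measure $\omega_i$ on $\mathbb R$ for each state $i$, such that
$$\sum_i\omega_i\bigl([a,a+1)\bigr)\le\frac\kappa\Delta\qquad(a\in\mathbb R).$$
The model approximates $\mu_{k\Delta}$ by $\widehat\mu_k:=\sum_i\mathbb P[Z_k=i]\,\omega_i$.

The condition says that there are on average at most $\kappa$ states per interval of length $\Delta$. The measures $\omega_i$ need not be localized, and the transitions need not resemble those of the queue.

**Theorem 3.** *There is a queue with $r=1$, $\lambda=4$ and $\beta=2$, and an absolute constant $c>0$, with the following property. For all $\Delta\in(0,1]$, $\kappa\ge1$ and $T\ge4000\kappa$, there is an initial workload for which every $(\Delta,\kappa)$-model satisfies*
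$$\max_{k\Delta\le T}\mathrm{WD}(\mu_{k\Delta},\widehat\mu_k)\ge c\,\min\bigl\{1,\kappa^{-3/2}\Delta\sqrt T\bigr\}.$$

At unit speed, the chain of Section 3 is an $(h,2)$-model. The order $\Delta\sqrt T$ in Theorem 1 is therefore optimal for fixed $\kappa\ge2$ and $4000\kappa\le T\le\Delta^{-2}$. Continuous-time chains are covered by sampling them at multiples of $\Delta$.

The idea of the proof is that a queue with job size $d$ remembers the time modulo $d$. A chain with few states must return to one of them often. For a suitable $d$, the duration of a typical return cannot be very close to a multiple of $d$, and these deviations accumulate. We write $\|u\|$ for the distance from $u$ to the nearest integer.

**The queue.** Let $d_1,d_2,\ldots$ be a sequence in which every rational number in $[1,2]$ occurs infinitely often. Put $b_l:=3l^2$. An arrival which finds a workload in $(b_l-l,b_l]$ brings a job of size $d_l$. All other arrivals are rejected. The gaps between these intervals are longer than $2$.

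**Choosing the job size.** Put $N:=18\kappa/\Delta$. We claim that there is a rational $d\in[1,2]$ for which $\alpha:=\Delta/d$ satisfies
$$\|n\alpha\|>\frac1{400N}\qquad\text{for all integers }1\le n\le16N.\tag{13}$$
Let $\alpha$ range over $[\Delta/2,\Delta]$. If $n\Delta\le\frac12$, then $\|n\alpha\|\ge\Delta/2$, and the inequality holds. Otherwise, $n\alpha$ ranges over an interval of length $a>\frac14$. The inequality fails on a subset of that interval of measure at most $(a+1)/(200N)\le a/(40N)$.

Thus (13) fails for at most the fraction $16/40$ of all $\alpha$. The remaining set is relatively open, which proves the claim.

Choose $l>T$ with $d_l=d$, and start the queue in $b:=b_l$. For $t\le T$, we then have
$$b-l<Q_t\le b+2,\qquad Q_t-b+t\in d\,\mathbb Z.\tag{14}$$
Fix a model, and let $\varepsilon>0$ be an upper bound on its error at the times $k\Delta\le T$. We may assume that $\varepsilon\le10^{-3}$, since otherwise there is nothing to prove.

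**Few states carry most of the mass.** Apply the generator $\mathcal A$ of the queue to $f(x)=e^{b-x}$. On $(b-l,b]$, we have $\mathcal Af=(4e^{-d}-3)f\le-f$. On $(b,b+2]$, we have $\mathcal Af=f\le2-f$. Dynkin's formula gives $\mathbb E[f(Q_t)]\le2$ for $t\le T$, so that $\mathbb P[Q_t<b-5]\le2e^{-5}$.

Let $I:=[b-6,b+3)$. The test function $\min\{1,\operatorname{dist}(\cdot,[b-5,b+2])\}$ shows that $\widehat\mu_k(I^c)\le2e^{-5}+\varepsilon\le0.015$. The set $S:=\{i:\omega_i(I)\ge\frac12\}$ therefore satisfies
$$|S|\le N,\qquad\mathbb P[Z_k\notin S]\le0.03\qquad(k\Delta\le T).\tag{15}$$

**Each state has a phase.** The function $f_k(y):=\|(y-b)/d+k\alpha\|$ is $1$-Lipschitz. By (14), it vanishes at $Q_{k\Delta}$, so $\widehat\mu_k(f_k)\le\varepsilon$ for $k\Delta\le T$.

Let $\psi_i$ minimize $\psi\mapsto\int\|(y-b)/d-\psi\|\,\omega_i(\mathrm dy)$. The triangle inequality and the comparison with $\psi=-k\alpha$ give $\|\psi_i+k\alpha\|\le2\omega_i(f_k)$. By Markov's inequality,
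$$\mathbb P\bigl[\|\psi_{Z_k}+k\alpha\|>100\varepsilon\bigr]\le0.02\qquad(k\Delta\le T).\tag{16}$$

Put $\gamma:=5\Delta/T$ and $s:=e^{-\gamma}$. Let $\xi$ be independent of the chain, with $\mathbb P[\xi=k]=(1-s)s^k$ for $k\ge0$. Then $\mathbb P[\xi\Delta>T]\le e^{-5}\le0.007$.

Write $w_i:=\mathbb P[Z_\xi=i]$. By (15), the states with $w_i\ge1/(4N)$ have total weight at least $1-0.037-0.25>0.7$. By (16), the event $\|\psi_{Z_\xi}+\xi\alpha\|>100\varepsilon$ has probability at most $0.027$. Hence there is a state $i$ with
$$w_i\ge\frac1{4N},\qquad\mathbb P\bigl[\|\psi_i+\xi\alpha\|>100\varepsilon\bigm|Z_\xi=i\bigr]\le0.05.$$
Put $L:=\lfloor1/(1000\varepsilon)\rfloor\ge1/(2000\varepsilon)$. For all integers $1\le j\le L$, it follows that
$$\bigl|\mathbb E[e^{2\pi\mathrm ij\xi\alpha}\mid Z_\xi=i]\bigr|\ge0.95\cos(\pi/5)-0.05\ge\tfrac12.\tag{17}$$

**Returns to the state $i$.** Let $\tau\in\{1,2,\ldots,\infty\}$ be the return time to $i$ of the chain started in $i$. For $|z|<1$, put $F(z):=\mathbb E[z^\tau]$, with $z^\infty=0$. Let $A(z)$ be the generating function of the time of the first visit to $i$ under the initial law of the model. The renewal identity [10, Ch. XIII] reads
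$$G(z):=\sum_{k\ge0}\mathbb P[Z_k=i]\,z^k=\frac{A(z)}{1-F(z)}.$$
For $z_j:=se^{2\pi\mathrm ij\alpha}$, inequality (17) says that $|G(z_j)|\ge G(s)/2$. Since $|A(z_j)|\le A(s)$, we get $|1-F(z_j)|\le2(1-F(s))$. Taking the real part gives
$$\mathbb E\bigl[s^\tau(1-\cos2\pi j\tau\alpha)\bigr]\le1-F(s)=\frac{(1-s)A(s)}{w_i}\le4N\gamma.\tag{18}$$

We have $N\gamma=90\kappa/T$, and so $16N\gamma\le1$. Consequently,
$$4N\gamma\ge\mathbb E[1-s^\tau]\ge\bigl(1-e^{-16N\gamma}\bigr)\,\mathbb P[\tau>16N]\ge8N\gamma\,\mathbb P[\tau>16N].$$
The event $\{\tau\le16N\}$ thus has probability at least $\frac12$. On this event, $s^\tau\ge e^{-1}$, and (13) applies to $\tau$.

We now average (18) over $j$, using
$$\frac1L\sum_{j=1}^L(1-\cos2\pi ju)\ge\frac12\min\{1,L^2\|u\|^2\}.$$
For $L\|u\|\le\frac12$, this follows from $1-\cos2\pi ju\ge8j^2\|u\|^2$. Otherwise, it follows from the Dirichlet kernel bound $\sum_{j=1}^L\cos2\pi ju\le1/(4\|u\|)\le L/2$. We obtain
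$$\min\Bigl\{1,\Bigl(\frac L{400N}\Bigr)^2\Bigr\}\le16e\,N\gamma\le\frac{3915\,\kappa}T<1.$$
Therefore $L\le63\cdot400N\sqrt{\kappa/T}$, and
$$\varepsilon\ge\frac1{2000L}\ge10^{-9}\kappa^{-3/2}\Delta\sqrt T.$$
This proves Theorem 3 with $c=10^{-9}$. $\square$

### 4.2 Averaging over the cells

The matrix in [13] is designed to approximate
$$P^{\mathrm{av}}(i,j):=\mathbb P[Q_\Delta\in C_j\mid Q_0\sim U_i].$$
This definition makes sense for all our queues. Let $\widetilde\mu^{\mathrm{av}}_k$ be given by (1) for the matrix $P^{\mathrm{av}}$ and the initial vector $(\mu_0(C_i))_i$.

**Proposition 2.** *For every queue as in Section 2.1 and $t=k\Delta$,*
$$\mathrm{WD}(\mu_t,\widetilde\mu_k^{\mathrm{av}})\le3v\Delta(1+\lambda t)^2.$$
*Conversely, there is a fixed queue, started empty, and a constant $c'>0$ such that*
$$\mathrm{WD}(\mu_t,\widetilde\mu_k^{\mathrm{av}})\ge c'\,t\min\{1,\Delta t\}$$
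*for all $k\ge4$ and all $\Delta=2/(2n+1)$ with integer $n\ge3$.*

The proof is in Appendix 2. On that queue and at times of order $1/\Delta$, averaging has an error of order at least $1/\Delta$. The embedded chain on the same grid has an error of order at most $\sqrt\Delta$.

## 5 Numerical Example

We evaluate the bounds for the parameters used in [13]: $\lambda=\frac14$, job sizes uniform on $[1,5]$, $Q_0=1$ and $\Delta=\frac1{500}$. The numbers below are values of the formulas, not measured errors. They omit the truncation of the state space.

At unit speed, the basic bound of [13] is about $\Delta(\frac12+\frac7{16}t)$. Its refined version retains a term for neglected multiple arrivals, so it is at least about $\Delta(\frac12+\frac3{16}t)$. The last column is for a server which switches from speed $1$ to speed $2$ above any threshold of at least $1$.

| $t$ | bound of [13], unit speed | bound (6), unit speed | bound (6), two speeds |
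|---|---|---|---|
| 10 | 0.005 to 0.010 | 0.009 | 0.014 |
| 100 | 0.038 to 0.089 | 0.026 | 0.041 |
| 1000 | 0.376 to 0.876 | 0.079 | 0.125 |

For short horizons, the bounds of [13] are smaller. Bound (6) is below their basic bound from $t\approx8$, and below their refined bound from $t\approx44$ at the latest. By (11), keeping three arrivals per move adds less than $0.001$ to each entry of the last two columns.

## 6 Conclusion

We approximated state-dependent queues by a Markov chain which lies on the path of the queue and only has an inaccurate clock. Under boundedness assumptions alone, the error bound is of first order in $\Delta$ and grows like $\sqrt t$. Up to the horizon $\Delta^{-2}$, this growth is unavoidable in the worst case for chains with time step $\Delta$ and a bounded number of states per cell.

Three points remain open. Refining the grid by a factor $\kappa$ divides our upper bound by $\kappa$, whereas the lower bound is divided by $\kappa^{3/2}$. A Brownian part is not covered, because Lemma 1 fails for it. Finally, the series (3) need more integration than the matrix of [13], and we have not studied the running time of an implementation.

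## Appendix

### Appendix 1: Cutting the series

Put
$$\eta:=\frac{q^{n+1}}{1-q},\qquad R_n(i,j):=\sum_{l=0}^nH^lW(g_i,j),\qquad\check m_i:=\frac1\lambda\sum_{l=1}^{n+1}H^l\mathbf 1(g_i),\qquad\widehat m_i:=\check m_i+h\eta.$$
Since $H\mathbf 1$ is explicit, these quantities involve at most $n$ applications of $K$. By (3), $h\le\check m_i\le m_i\le\widehat m_i$. Hence
$$\check P(i,j):=\Bigl(1-\frac h{\check m_i}\Bigr)\mathbf 1_{\{i=j\}}+\frac h{\widehat m_i}R_n(i,j)$$
satisfies $0\le\check P\le P$.

Let $J$ be the number of arrivals in a move. As $\mathbb P[J>n]\le q^{n+1}$, we have
$$\ell_i\le\frac h{\check m_i}-\frac h{\widehat m_i}+q^{n+1}\le2\eta.$$
Off the diagonal, row $i$ of $P-\check P$ is that of $(h/m_i-h/\widehat m_i)R+(h/\widehat m_i)(R-R_n)$. By Lemma 1, the first summand contributes at most $vh\eta\le(\beta+\bar r\Delta)\eta$ to $e_i$.

The second summand contributes at most $\mathbb E[|Q_D-g_i|\,\mathbf 1_{\{J>n\}}]$. Condition successively on the legs and jumps. The $l$-th jump then adds at most $\beta q^{\max\{l,n+1\}}$ to this expectation, and the flow during the $l$-th leg adds at most $\bar r\Delta\,q^{\max\{l-1,n+1\}}$. The sum over $l\ge1$ is at most $(n+2)(\beta+\bar r\Delta)\eta$.

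Thus $e_i\le(n+3)(\beta+\bar r\Delta)\eta$. Since $k\eta\le\lambda t\,q^ne^{\lambda\Delta}\le2\lambda t(\lambda\Delta)^n$, the term (10) is bounded by (11).

### Appendix 2: Proof of Proposition 2

**Sensitivity to the initial workload.** Let $\mu_t^x$ be the law of the queue $Q^x_t$ started in $x$. We claim that
$$\mathrm{WD}(\mu^x_t,\mu^y_t)\le3v(1+\lambda t)\,|\theta(x)-\theta(y)|.\tag{19}$$
The argument waits for one starting point to flow to the other, as is commonly done for value functions in risk theory [3].

Let $x<y$ and $a:=\theta(y)-\theta(x)$, so that $y-x\le\bar ra$. If $t\le a$, then Lemma 1 bounds the distance by $\bar ra+2vt\le3va$.

Let $t>a$, and let $E$ be the event that $Q^y$ has no arrival in $[0,a]$. On $E$, we have $Q^y_a=x$, and we put $Q^x_s:=Q^y_{a+s}$. By Lemma 1, this event contributes at most $va$ to $\mathbb E|Q^x_t-Q^y_t|$. On $E^c$, we let $Q^x$ be an independent queue. The first arrival to $Q^y$ then finds a workload in $[x,y]$, so the conditional expected distance is at most $\bar ra+\beta+2vt$. As $\mathbb P[E^c]\le\min\{1,\lambda a\}$, the total is at most
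$$va+\bar ra+\lambda a(\beta+2vt)=2va(1+\lambda t).$$

**Upper bound.** One step of the averaged chain runs the queue for the time $\Delta$ and then redistributes the mass in each cell $C_i$ according to $U_i$. The redistribution does not change the part without arrivals, because $\varphi_\Delta$ maps $U_i$ to $U_{(i-1)^+}$. The remaining mass is at most $\lambda\Delta$, and it is shifted by at most $\Delta$ in the coordinate $\theta$. The initial approximation also shifts mass by at most $\Delta$ in this coordinate.

We propagate each of these changes to time $t$ with (19). The triangle inequality gives the bound
$$3v(1+\lambda t)(\Delta+k\lambda\Delta^2)=3v\Delta(1+\lambda t)^2.$$

**Lower bound.** Let $r=1$, $\lambda=1$ and $Q_0=0$. An arrival which finds a workload $x\le1$ raises it to $1$. An arrival which finds $x>1$ brings a job of size $2$. Then $Q_t\le1$ for all $t$. For $\Delta=2/(2n+1)$, the point $1$ is the midpoint of $C_{n+1}$.

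From any state $i\le n+1$, a single arrival in the second half of the step takes the averaged chain to $n+1$. This has probability $e^{-\Delta}\Delta/2$. From $n+1$, there is a single arrival which finds a workload above $1$ with probability $e^{-\Delta}\Delta/8$. So the chain leaves $\{0,\ldots,n+1\}$ within two steps with probability at least $e^{-2\Delta}\Delta^2/16$.

Consider the first $\lfloor k/4\rfloor\ge k/8$ pairs of steps. The chain leaves this set by time $t/2$ with probability at least
$$1-\exp\bigl(-e^{-2\Delta}\Delta t/128\bigr).\tag{20}$$
Every exit is caused by a job of size $2$. It therefore ends in a state $i\ge3n+1$, for which $i\Delta\ge(n+3)\Delta+1$.

While the chain is in states $i\ge n+3$, the workload exceeds $1$ throughout each step. Since $2$ is a multiple of $\Delta$, the value $i\Delta$ then has the increments of $2N_s-s$, where $N_s$ is a unit-rate Poisson process. The event
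$$\{2N_s-s\ge s/2-1\text{ for all }s\ge0\}$$
has a positive probability $c_0$, which does not depend on $\Delta$. If it occurs after an exit by time $t/2$, then the cell occupied at time $t$ lies above $1+t/4$.

As $\mu_t$ is carried by $[0,1]$, the Wasserstein distance is at least $c_0t/4$ times (20). This is at least $c't\min\{1,\Delta t\}$ for an absolute constant $c'>0$. $\square$

## References

1. Ankirchner, S., Kruse, T., Urusov, M.: Wasserstein convergence rates for random bit approximations of continuous Markov processes. arXiv:1903.07880 (2019)
2. Asmussen, S.: Applied Probability and Queues, 2nd edn. Springer (2003)
3. Azcue, P., Muler, N.: Stochastic Optimization in Insurance: A Dynamic Programming Approach. Springer (2014)
4. Bertazzi, A., Bierkens, J., Dobson, P.: Approximations of piecewise deterministic Markov processes and their convergence properties. arXiv:2109.11827 (2021)
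5. Boxma, O., Mandjes, M., Rutgers, D., Scheinhardt, W.: Transient behavior of threshold-dependent ruin and queueing models with phase-type jumps. arXiv:2610.11939 (2026)
6. Brandejsky, A., de Saporta, B., Dufour, F.: Numerical method for expectations of piecewise deterministic Markov processes. Communications in Applied Mathematics and Computational Science **7**(1) (2012)
7. Cocozza-Thivent, C.: Markov Renewal and Piecewise Deterministic Processes. Springer (2021)
8. Davis, M.H.A.: Markov Models and Optimization. Chapman & Hall (1993)
9. Dmitriev, N., Dynkin, E.: On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. **10**, 167–184 (1946)
10. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. I, 3rd edn. Wiley (1968)
11. Karpelevich, F.I.: On the characteristic roots of matrices with nonnegative elements. Izv. Akad. Nauk SSSR Ser. Mat. **15**, 361–383 (1951)
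12. Michel, F.: Wasserstein error bounds for aggregations of continuous-time Markov chains. arXiv:2512.16634 (2025)
13. Michel, F., Siegle, M.: Formal approximations of the transient distributions of the M/G/1 workload process. arXiv:2504.01193 (2025)
14. Schweitzer, P.J.: Iterative solution of the functional equations of undiscounted Markov renewal programming. Journal of Mathematical Analysis and Applications **34**, 495–501 (1971)
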